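\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}
\title{Optimal Paths of Stochastic Integrate-and-Fire Neurons with
Instantaneous Synapses: a Short Proof from Convex Minorants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Fixed Threshold procedure of Monasson and
Cocco finds the most likely membrane potential of an integrate-and-fire
neuron, leaky or not, between two recorded spikes. The setting is theirs:
white noise, a constant external current, and instantaneous inputs of any
sign and size arriving strictly inside the inter-spike interval. After a
change of clock, the procedure draws a convex curve which stays under a
barrier and bends only where it touches it. One integration by parts shows
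that such a curve is the unique optimum. We also prove that the resulting
log-likelihood is concave in the couplings and currents, and that it is the
limit of $\sigma^2\log P$ as the noise variance $\sigma^2$ vanishes, where $P$
is the product of the first-passage densities.
\end{abstract}

\section{Introduction}

A multi-electrode array records when the neurons of a population fire, but
not what their membrane potentials do in between. To fit a network of noisy
Integrate-and-Fire (IF) neurons to such data, one has to sum over all the
hidden time courses which are compatible with the spikes. When the noise is
weak a single time course dominates the sum, and the problem is to find it.

Paninski (2006) studied this optimal path for one neuron, and Koyama and
Paninski (2010) computed it on a time grid with an interior-point method. For
instantaneous synapses no grid is needed, since the path is determined by the
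times at which it touches the threshold. A search for these contacts was
proposed for perfect integrators by Cocco, Leibler and Monasson (2009), and
extended to leaky neurons by Monasson and Cocco (2011), hereafter MC, under
the name of Fixed Threshold procedure. The main theoretical result of MC is
that this procedure is exact: it returns the optimal path, and hence the
weak-noise log-likelihood, which is concave in the parameters. Their argument
examines the different kinds of contact in turn, and goes through an auxiliary
model with a finite synaptic integration time.

Here we prove this result, under the same assumptions, by direct
verification. We rescale time and potential so that the leakage, the current
and the inputs are all absorbed into one barrier, and we complete a square.
The tools are classical, and their origins are given in
Section~\ref{sec-compare}. No statement of MC is used.

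\section{Materials and Methods}

\subsection{The model on one inter-spike interval}\label{sec-model}

The data are $S$ spikes fired by $N$ neurons. Neuron $i$ receives a constant
current $I_i$, and a charge $J_{ij}$ whenever neuron $j\ne i$ fires. Fix a
neuron and one of its inter-spike intervals (ISI), which we shift to $[0,T]$,
and write $I$ for its current. As in MC, the inputs attached to the ISI are
those arriving strictly inside it, and simultaneous inputs are added. We call
their times
\[
0=t_0<t_1<\dots<t_M<t_{M+1}=T
\]
and their amplitudes $J_1,\dots,J_M$. The potential obeys
\begin{equation}\label{ode}
C\,\frac{dV}{dt}=-gV+I+\sum_{m=1}^M J_m\,\delta(t-t_m)+\eta(t),
\qquad V(0)=0,
\end{equation}
where $C>0$, $g\ge0$, and $\eta$ is a Gaussian white noise of variance
$\sigma^2$. The neuron fires as soon as $V\ge V_{th}$, where $V_{th}>0$. We set
\[
\tau=C/g,\qquad a=gV_{th}-I .
\]
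For $g=0$, all the exponentials $e^{\pm t/\tau}$ below are equal to $1$.

\subsection{Likelihood and optimal path}\label{sec-lik}

The likelihood $P$ of the recording is the product, over all neurons and all
ISIs, of the first-passage time densities
\begin{equation}\label{fpt}
p_{FPT}=\lim_{h\downarrow0}\frac1h\,
\Prob\big(\text{the solution of (\ref{ode}) first fires in }(T,T+h]\big).
\end{equation}
A square-integrable function $\eta$ is called \emph{admissible} if the
solution of (\ref{ode}) satisfies $V(t^\pm)\le V_{th}$ for $0<t<T$, and
$V(T)=V_{th}$. It is \emph{optimal} if it minimizes the action
\begin{equation}\label{action}
A=\frac12\int_0^T\eta(t)^2\,dt
\end{equation}
among admissible functions. The path log-probability ${\cal L}$ of MC is $-A$.

\subsection{The Fixed Threshold procedure}\label{sec-proc}

The procedure works in rounds. A round starts at some time $t_k$ from the
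current value $V(t_k^+)$, with $k=0$ in the first round. It tries the noises
$\eta(t)=\mu\,e^{t/\tau}$, $\mu\in\mathbb R$, in (\ref{ode}), without any
reset. We say that a potential has an \emph{active contact} at $t_m$ if
$\max\big(V(t_m^-),V(t_m^+)\big)=V_{th}$; for $m=M+1$ this means
$V(T)=V_{th}$.
\begin{itemize}
\item The \emph{active candidates} are the values of $\mu$ giving an active
contact at some $t_m$ with $m>k$.
\item The \emph{passive candidates} are the values of $\mu$ giving $V=V_{th}$
and $dV/dt=0$ at some time $t_c$ of an interval $[t_m,t_{m+1}]$ with $m\ge k$.
One-sided values are used at the ends of the interval.
\item The smallest candidate is selected. If it is active, its path is
followed up to the contact. If it is passive, its path is followed up to
$t_c$. The potential is then held at $V_{th}$ by the noise $\eta=a$, and
released with the noise $a\,e^{(t-t_r)/\tau}$. The release time $t_r\ge t_c$ is
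the earliest one leading to an active contact at some $t_m>t_c$ with
$t_m\ge t_r$.
\item The next round starts from this active contact, unless $T$ has been
reached.
\end{itemize}
MC do not discuss ties. We settle a tie between an active and a passive
candidate in favor of the active one, and other ties arbitrarily.

\subsection{A clock in which the trial paths are straight}\label{sec-clock}

Define a new time $s$, a path $x$ and a barrier $b$ through
\begin{equation}\label{clock}
\begin{gathered}
s=\int_0^t e^{2t'/\tau}dt',\qquad
x(s)=\int_0^t e^{t'/\tau}\eta(t')\,dt',\\
b(s)=CV_{th}+a\int_0^t e^{t'/\tau}dt'-\sum_{m:\,t_m<t}J_m\,e^{t_m/\tau}.
\end{gathered}
\end{equation}
Let $s_m$ be the image of $t_m$. We call $s_1,\dots,s_{M+1}$ the
\emph{nodes}, and write $\bar s=s_{M+1}$. Integrating (\ref{ode}) gives,
away from the inputs,
\begin{equation}\label{gap}
C\,e^{t/\tau}\,\big(V_{th}-V(t)\big)=b(s)-x(s).
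\end{equation}
At an input we redefine $b(s_m)=\min\big(b(s_m^-),b(s_m^+)\big)$, which makes
$b$ lower semicontinuous. Between nodes the barrier consists of smooth
\emph{arcs}. With primes on $x$ and $b$ denoting $d/ds$,
\begin{equation}\label{slopes}
x'=\eta\,e^{-t/\tau},\qquad b'=a\,e^{-t/\tau}.
\end{equation}
Notice that $b'$ is monotone over the whole ISI, since the inputs shift the
arcs without tilting them. The optimal path problem now reads
\begin{equation}\label{problem}
\text{minimize}\quad A(x)=\frac12\int_0^{\bar s}x'^{\,2}\,ds
\quad\text{subject to}\quad x(0)=0,\quad x\le b,\quad x(\bar s)=b(\bar s).
\end{equation}
By (\ref{gap}) and (\ref{slopes}), the trial paths are the straight lines of
slope $\mu$. An active contact means $x(s_m)=b(s_m)$, and a passive candidate
is a line tangent to an arc. Holding the potential at threshold means
following the arc, and releasing it means leaving along the tangent.

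\section{Results}

\subsection{Exactness of the procedure}\label{sec-exact}

MC present their result in the running text of their Sections 2.4 and 2.7. We
collect it in one statement.

\begin{theorem}
Consider the model of Sections \ref{sec-model} and \ref{sec-lik}: $g\ge0$,
constant currents, and instantaneous inputs strictly inside each ISI. The
couplings and currents are arbitrary real numbers.
\begin{enumerate}
\item[(i)] On each ISI the Fixed Threshold procedure stops after at most $M+1$
rounds, and its output $\eta^*$ is the unique optimal noise.
\item[(ii)] The sum $L^*=-\frac12\sum_{\rm ISIs}\int\eta^*(t)^2\,dt$ is a
concave function of the couplings and currents.
\item[(iii)] The limits (\ref{fpt}) exist, and $\sigma^2\log P\to L^*$ as
$\sigma\to0$.
\end{enumerate}
\end{theorem}

Each round takes the steepest line which stays under the barrier. The line
that ended the previous round also stays under the barrier, so the slope can
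only go up. This is the content of the following lemma, which is checked in
Appendix~\ref{app-contacts}.

\begin{lemma}
After at most $M+1$ rounds the procedure returns an admissible path $x^*$. Its
slope $\lambda=x^{*\prime}$ is bounded and nondecreasing, and is locally
constant wherever $x^*<b$.
\end{lemma}

\begin{proof}[Proof of (i)]
By the Lemma, $d\lambda$ is a finite positive measure on $(0,\bar s)$, carried
by the set where $x^*=b$. Let $x$ be any admissible path. The difference
$y=x-x^*$ vanishes at both ends, so
$\int\lambda\,y'\,ds=-\int y\,d\lambda=\int(b-x)\,d\lambda$. Expanding the
square in $A(x^*+y)$ therefore gives
\begin{equation}\label{key}
\boxed{\;A(x)=A(x^*)+\frac12\int_0^{\bar s}y'^{\,2}\,ds
+\int_{(0,\bar s)}(b-x)\,d\lambda\;}
\end{equation}
Both integrals are nonnegative, and the first vanishes only if $x=x^*$.
\end{proof}

\subsection{Concavity and weak-noise limit of the log-likelihood}

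\begin{proof}[Proof of (ii)]
The clock does not depend on the couplings and currents. For each $s$, the
height $b(s)$ is an affine function of these parameters or the minimum of two
affine functions, and $b(\bar s)$ is affine. Hence a convex combination of the
optimal paths for two sets of parameters is admissible for the same
combination of the parameters. As $A$ is convex, the minimum in
(\ref{problem}) is convex in the parameters, and $L^*$ is minus a sum of such
minima.
\end{proof}

Part (iii) is proved in Appendix~\ref{app-noise}. In the new clock the random
path is a Brownian motion. Shifting it by $x^*$ extracts the factor
$e^{-A(x^*)/\sigma^2}$, and the integration by parts used for (\ref{key})
bounds what remains.

\subsection{Shape of the optimal path}

A convex function which is at most $b$, and at most $0$ at the origin, lies
under $x^*$ at the origin and at every contact. It therefore lies under the
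straight stretches in between. So $x^*$ is the \emph{greatest convex minorant}
of the barrier, once $b(0)$ is lowered to $0$.

The rules found by MC can be read off this picture. The noise jumps only
upwards, because $\lambda$ is nondecreasing. Two passive contacts are always
separated by an active one, because a strictly monotone $b'$ does not allow a
line to be tangent twice. If $g=0$ or $I\le gV_{th}$ the arcs are concave, and
$x^*$ is the lower convex hull of the origin and the points $(s_m,b(s_m))$.

For example, take $g=0$ and one input. The three points are
\[
(0,0),\qquad \big(t_1,\;CV_{th}-It_1-\max(J_1,0)\big),\qquad
\big(T,\;CV_{th}-IT-J_1\big).
\]
The middle one lies strictly under the chord exactly when
$J_1<-CV_{th}(T-t_1)/t_1$ or $J_1>CV_{th}$. These are the cases B and C in
Appendix A.1 of MC.

\subsection{Cost of the computation}\label{sec-cost}

MC measure a running time proportional to $SN^2$, and explain it from the
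observed number of contacts. The convex minorant gives a worst-case version
for each step of the inference. Assume that the spikes are sorted in time,
that $S\ge N$, and that arithmetic operations and elementary functions have
unit cost. Then all the optimal paths and $L^*$ can be computed in $O(SN)$
operations. Wherever the pattern of contacts is locally constant and $L^*$ is
twice differentiable, its gradient and Hessian can be computed in $O(SN^2)$
operations. These counts are given in Appendix~\ref{app-cost}, and play no
role in the proof of the Theorem.

\section{Discussion}

\subsection{Comparison with earlier arguments}\label{sec-compare}

The only earlier justification of the leaky procedure that we know of is the
one in MC. It starts from the Euler--Lagrange equation and solves the
one-input problem in three cases. To find the sign of the jump of the noise at
a contact, it spreads the input over a finite time, follows the solution
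through six stages, and lets that time go to zero. The choice of the smallest
candidate is then established by contradiction. These steps are carried out
for $g=0$; the extension to $g>0$ and the passive contacts are discussed in a
further appendix.

Identity (\ref{key}) makes it unnecessary to derive the properties of an
unknown optimum, or to assume that one exists. It compares the output of the
procedure with every competitor, for all $g\ge0$, both signs of the inputs and
both kinds of contact at once, and it gives uniqueness as well.
Section~\ref{sec-clock}, identity (\ref{key}) and Appendix~\ref{app-contacts}
thus replace the correctness argument in Section 2.3 and Appendices A and B of
MC. Our proof of (ii) is their partial maximization argument, with the
constraints made explicit. Appendix~\ref{app-noise} has no counterpart in MC,
who take the weak-noise limit as known and refer to Paninski (2006).

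The ingredients come from elsewhere. The change of clock is due to Doob
(1942). That a convex minorant minimizes a quadratic cost is a basic fact of
isotonic regression (Barlow, Bartholomew, Bremner and Brunk, 1972). It is also
standard in the asymptotics of boundary non-crossing probabilities; see
Hashorva, Mishura and Shevchenko (2019, Lemma A.1) and the references there.
Their Theorem 2.3 combines a Cameron--Martin shift with a positive measure on
the contact set, and our upper bound in Appendix~\ref{app-noise} adapts that
argument to a density. Smith and Meerson (2018) describe optimal Brownian
paths near a moving wall by tangents and convex envelopes. Comparing a curved
boundary with straight lines is an old device for first-passage densities
(Durbin, 1985; Lerche, 1986), which Thomas (2011) applied to the leaky IF
neuron in Doob's clock. Our contribution is to recognize that, in this clock,
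the procedure of MC is the gift-wrapping construction of a convex hull
(Jarvis, 1973), and to derive the short proof from this fact.

\subsection{What is not covered}

The Moving Threshold procedure is introduced by MC as a heuristic for moderate
noise, and we prove nothing about it. We do not study the convergence of the
Newton--Raphson iterations used to maximize $L^*$. Finally, a spike fired at
the very instant of an excitatory input has a probability rather than a
density. Such coincidences are left out of the likelihood, here as in MC.

\appendix

\section{Active and passive contacts}\label{app-contacts}

In this Appendix we prove the Lemma. Consider a round starting from a point
$(s_k,x_k)$ with $x_k\le b(s_k^+)$, as is the case at the origin and at any
active contact. The steepest line $\ell$ through this point which stays under
$b$ on $(s_k,\bar s]$ has the finite slope
\[
\mu^*=\inf_{s_k<s\le\bar s}\frac{b(s)-x_k}{s-s_k}.
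\]
Every candidate is at least one of these ratios, or is their limit at $s_k$,
so it is at least $\mu^*$. Conversely, since $b$ is lower semicontinuous, the
infimum is attained at a node, or attained inside an arc, or approached as
$s\downarrow s_k$. In the first case $\mu^*$ is an active candidate. In the
other two $\ell$ is tangent to an arc, and $\mu^*$ is a passive candidate.
Hence the procedure selects $\ell$.

If the selected candidate is active, the round follows $\ell$ to a contact at
a later node.

If it is passive, our rule for ties implies $\ell<b$ at all later nodes. Let
$s_c$ be the point of tangency and $s_n>s_c$ the next node. The difference
$b-\ell$ has zero value and zero slope at $s_c^+$, and is positive at $s_n^-$.
The monotone function $b'$ is therefore increasing. For $r\in[s_c,s_n]$, let
$\ell_r$ be the tangent to this arc at $r$, and let
\[
D(r)=\min_{m\ge n}\big(b(s_m)-\ell_r(s_m)\big).
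\]
The function $D$ is continuous, with $D(s_c)>0$ and
$D(s_n)\le b(s_n)-b(s_n^-)\le0$. Its first zero $r$ is the release point of
the procedure. The difference $b-\ell_r$ is nonnegative at $r$ and at all
later nodes, and it increases between them because $b'$ is increasing. So
$\ell_r\le b$ on $[r,\bar s]$. The round follows $\ell$, the convex arc from
$s_c$ to $r$, and then $\ell_r$ up to a contact at a node. Some of these
pieces may have zero length, and their slopes match at the junctions.

In both cases the round draws a convex curve under $b$, which bends only on
$b$ and ends on $b$ at a later node. Its last line stays under $b$ up to
$\bar s$. The next round starts with the steepest such line, so the slope does
not decrease between rounds. As there are $M+1$ nodes, the point
$(\bar s,b(\bar s))$ is reached after at most $M+1$ rounds. \qed

\section{The first-passage density at small noise}\label{app-noise}

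In this Appendix we prove (iii). It is enough to treat one ISI. For white
noise, the path $x$ in (\ref{clock}) is a Brownian motion $X$ of variance
$\sigma^2$ per unit of $s$. Continue the last arc beyond $\bar s$, and let
$\Theta$ be the first time at which $X\ge b$. Then $p_{FPT}=e^{2T/\tau}q$,
where
\[
q=\lim_{h\downarrow0}q_h,\qquad
q_h=h^{-1}\,\Prob(\bar s<\Theta\le\bar s+h).
\]
We must show that $q$ exists and that $\sigma^2\log q\to-A(x^*)$.

Let $\varphi_v$ be the centered Gaussian density of variance $\sigma^2v$, and
$B$ a standard Brownian bridge on $[0,\bar s]$. We use two textbook formulas.
\begin{itemize}
\item \emph{Bachelier--L\'evy} (Lerche, 1986). Let $\ell$ be affine. Starting
from $X(u)=z<\ell(u)$, the time at which $X$ first meets $\ell$ has density
$\frac{\ell(u)-z}{v}\,\varphi_v\big(\ell(u+v)-z\big)$ at $u+v$.
\item \emph{Cameron--Martin} (Lifshits, 2012, Theorem 5.1). If $f$ is
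absolutely continuous with $f'\in L^2$ and $f(0)=f(\bar s)=0$, and $F\ge0$ is
measurable, then
$\E F(B)=\E\big[F(B+f)\exp(-\int f'dB-\frac12\int f'^2ds)\big]$.
\end{itemize}

\subsection{Comparison with two lines}

Let $0<\delta<\bar s-s_M$ and $u=\bar s-\delta$. Since $|b'|\le|a|$, the lines
$\ell_\pm(s)=b(\bar s)\pm|a|(\bar s-s)$ satisfy $\ell_-\le b\le\ell_+$ on
$[u,\bar s]$, and the reverse inequalities after $\bar s$. Replacing $b$ by
$\ell_-$ after time $u$ thus shrinks the event $\{\bar s<\Theta\le\bar s+h\}$,
and replacing it by $\ell_+$ enlarges it. We condition on the path up to $u$
and apply the Bachelier--L\'evy formula, whose density is bounded uniformly in
$z$ for $v\in[\delta,2\delta]$. By dominated convergence,
$q_-\le\liminf q_h\le\limsup q_h\le q_+$, where
\[
q_\pm=\E\big[F_\pm(X)\,\varphi_\delta\big(b(\bar s)-X(u)\big)\big],\qquad
F_\pm(x)={\bf 1}_{\{x<b\text{ on }[0,u]\}}
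\max\Big(\frac{b(\bar s)-x(u)}{\delta}\pm|a|,\,0\Big).
\]
The factor $\varphi_\delta$ pins $X$ to $b(\bar s)$ at time $\bar s$. Hence
$q_\pm=\varphi_{\bar s}(b(\bar s))\,\E F_\pm(c+\sigma B)$, where
$c(s)=s\,b(\bar s)/\bar s$. In particular $q_+-q_-$ is at most a constant
times the probability that $c+\sigma B<b$ on $[0,u]$. This probability tends
to $0$ with $\delta$, because
$\limsup_{\delta\downarrow0}B(\bar s-\delta)/\delta=+\infty$ almost surely. So
$q$ exists, and $q_-\le q\le q_+$ for every $\delta$.

Let now $x$ be any path of finite action with $x(0)=0$ and
$x(\bar s)=b(\bar s)$. The Cameron--Martin formula with $f=(x-c)/\sigma$ gives
\begin{equation}\label{cm}
q_\pm=\frac{e^{-A(x)/\sigma^2}}{\sigma\sqrt{2\pi\bar s}}\;
\E\Big[F_\pm(x+\sigma B)\,\exp\Big(-\frac1\sigma\int x'\,dB\Big)\Big].
\end{equation}

\subsection{Upper and lower bounds}

Put $\Lambda=\sup|\lambda|$. For the upper bound take $x=x^*$ and, in fixed
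units, $\delta=\sigma^2$. As in (\ref{key}), we have
$-\int\lambda\,dB=\int B\,d\lambda$. If $F_+(x^*+\sigma B)\ne0$, then $B<0$ at
every contact in $(0,u]$, and the exponent inside the expectation in
(\ref{cm}) is at most
\[
G=\frac1\sigma\int_{(u,\bar s)}B\,d\lambda .
\]
On $[u,\bar s]$ the variance of $B/\sigma$ is at most $1$. So $G$ is a
centered Gaussian variable with standard deviation at most $2\Lambda$, and
$F_+\le\Lambda+|a|+|B(u)|/\sigma$ has a bounded second moment. By the
Cauchy--Schwarz inequality the expectation in (\ref{cm}) stays bounded as
$\sigma\to0$. Therefore $\limsup\sigma^2\log q\le-A(x^*)$.

For the lower bound keep $\delta$ fixed and take $x=x^*-w$. Here $w$ vanishes
at $0$ and $\bar s$, equals $(\Lambda+|a|+2)\,\delta$ at $u$, and is affine in
between. The function $b-x$ is positive and lower semicontinuous on $[0,u]$,
so it has a positive minimum there, and $F_-(x)\ge2$. Hence
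$F_-(x+\sigma B)\ge1$ with a probability tending to $1$ as $\sigma\to0$. By
symmetry, $\int x'dB\le0$ with probability at least $\frac12$. The expectation
in (\ref{cm}) is thus at least $\frac14$ for small $\sigma$, and
$\liminf\sigma^2\log q\ge-A(x^*-w)$. Finally $\int w'^2ds=O(\delta)$, so
$A(x^*-w)\to A(x^*)$ as $\delta\to0$. \qed

\section{Counting the operations}\label{app-cost}

In this Appendix we justify the counts of Section~\ref{sec-cost}. Lower $b(0)$
to $0$, and count the origin as a node. The lower convex hull of the $M+2$
sorted points $(s_m,b(s_m))$ is found in $O(M+1)$ operations by the usual scan
(Andrew, 1979). If $g=0$ or $a\ge0$, this hull is $x^*$.

Suppose then that $g>0$ and $a<0$. For a given slope $\mu$, the function
$x^*(s)-\mu s$ attains its minimum at a point where $x^*=b$. Any minimizer of
$b(s)-\mu s$ therefore also minimizes $x^*(s)-\mu s$. As a function of $\mu$,
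this minimizer is the generalized inverse of $\lambda$, and it determines
$x^*$. It is either a node, or the single point where $b'=\mu$, given by
$e^{t/\tau}=a/\mu$. The minimum over the nodes is a piecewise affine function
of $\mu$, read off the hull. At the other point, (\ref{clock}) gives
\[
b(s)-\mu s=\kappa_m+\frac\tau2\Big(\mu+\frac{a^2}{\mu}\Big)
\qquad\text{for}\quad a\,e^{-t_m/\tau}<\mu<a\,e^{-t_{m+1}/\tau},
\]
where $\kappa_m=CV_{th}-a\tau-\sum_{l\le m}J_le^{t_l/\tau}$. We merge the two
sorted lists of breakpoints, and compare the two expressions on each of the
$O(M+1)$ resulting intervals by solving a quadratic equation. This gives $x^*$
and its action in $O(M+1)$ operations. Each spike ends, or is an input to, at
most one ISI of each neuron, so the total cost is $O(SN)$.

For the derivatives, fix the pattern of contacts, that is, the nodes touched,
the signs of the inputs there, and the arcs followed. Cut $x^*$ at the nodes
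it touches. Each piece is a segment, or an arc with its two tangents, whose
points of tangency solve quadratic equations. The action of the piece is thus
an elementary function of $I$ and of at most two other quantities: the
difference in height between its ends, or the heights of its ends relative to
the prolonged arc. These quantities are affine in $I$ and in the amplitudes of
the $n$ spikes received during the piece, ends included. By the chain rule,
the piece contributes to at most $\min(n+1,N)^2\le(n+1)N$ entries of the
Hessian, each at constant cost after $O(n+1)$ preliminary operations. The sum
of $n+1$ over all pieces is $O(SN)$, which gives $O(SN^2)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Andrew AM (1979) Another efficient algorithm for convex hulls in two
dimensions. Inform Process Lett 9:216--219.
\item Barlow RE, Bartholomew DJ, Bremner JM, Brunk HD (1972) Statistical
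Inference under Order Restrictions. Wiley.
\item Cocco S, Leibler S, Monasson R (2009) Neuronal couplings between retinal
ganglion cells inferred by efficient inverse statistical physics methods.
Proc Natl Acad Sci USA 106:14058--14062.
\item Doob JL (1942) The Brownian movement and stochastic equations. Ann Math
43:351--369.
\item Durbin J (1985) The first-passage density of a continuous Gaussian
process to a general boundary. J Appl Probab 22:99--122.
\item Hashorva E, Mishura Y, Shevchenko G (2019) Boundary non-crossing
probabilities of Gaussian processes: sharp bounds and asymptotics.
arXiv:1903.06091.
\item Jarvis RA (1973) On the identification of the convex hull of a finite
set of points in the plane. Inform Process Lett 2:18--21.
\item Koyama S, Paninski L (2010) Efficient computation of the maximum a
posteriori path and parameter estimation in integrate-and-fire and more
general state-space models. J Comput Neurosci 29:89--105.
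\item Lerche HR (1986) Boundary Crossing of Brownian Motion. Springer.
\item Lifshits M (2012) Lectures on Gaussian Processes. Springer.
\item Monasson R, Cocco S (2011) Fast inference of interactions in assemblies
of stochastic integrate-and-fire neurons from spike recordings.
arXiv:1102.5171.
\item Paninski L (2006) The most likely voltage path and large deviations
approximations for integrate-and-fire neurons. J Comput Neurosci 21:71--87.
\item Smith NR, Meerson B (2018) Geometrical optics of constrained Brownian
excursion: from the KPZ scaling to dynamical phase transitions.
arXiv:1811.01565.
\item Thomas PJ (2011) A lower bound for the first passage time density of the
suprathreshold Ornstein--Uhlenbeck process. arXiv:1101.3915.
\end{list}

\end{document}
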